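# Explaining Models by Example

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker (DM) must act on a model that she cannot understand. She may ask $n$ linear questions about it, choosing them at random and in light of earlier answers. I show that she does almost as well by looking at a proportional number of random examples. Suppose that inputs are atomless, outputs are bounded, and the model is otherwise unrestricted. Suppose also that actions are finite, and that payoffs are bounded, Lipschitz in the output, and aggregated by an anonymous, weakly inequality-averse criterion. Then $Cn$ stratified random examples match the worst-case regret of any $n$ questions up to $\varepsilon$. The constant $C$ depends only on $\varepsilon$, the number of actions, and the output dimension. The underlying information bounds also price explanations in approval decisions. A DM who cares about the worst-off share $\alpha\le1/2$ needs on the order of $1/\alpha$ questions to reach a small fixed regret. A Utilitarian with a nonaffine payoff has regret of order $n^{-1/2}$ up to a logarithm, and her regret does not vanish unless the questions are randomized.

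JEL classification: C44, D63, D81

Keywords: model explanations, examples, comparison of experiments, minimax regret

## 1 Introduction

A regulator who wants to know what a complicated model does can ask for summaries of it, such as regression coefficients or feature attributions. She can also draw some inputs at random and look at the outputs. Summaries seem far more powerful, since each one can depend on the model's behavior at every input and can be tailored to what she has already learned.

Yang, Yoder and Zentefis (2024) provide a framework for evaluating summaries. Their explainers are linear maps from models to a finite-dimensional space. They contrast a *Utilitarian* DM, who cares about the average input and can be served by least squares, with a *Rawlsian* DM, who cares about the worst input and gains nothing from any explainer. Most decision makers lie between these poles. Which explainer should they use, and how long must its explanation be?

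This paper answers these questions for a larger class of explainers. In an *interview*, the DM asks for the exact values of $n$ linear functionals of the model. She may randomize, and each question may depend on the earlier answers. Throughout, inputs are atomless, outputs are bounded, and no shape restriction is placed on the model.

The main result is that random examples can simulate any interview, provided that the identities of inputs within each of finitely many groups do not matter (Theorem 1). From $O(n)$ examples, the DM fabricates a model and interviews it instead. Her resulting choice is distributed almost exactly as if she had interviewed a *replica* of the true model: a rearrangement of it, with outputs and population shares changed by a small fixed amount. With $O(n\log^2n)$ examples, the change in shares can be made arbitrarily small.

It follows that examples are optimal up to a constant factor in length and a small loss in regret (Theorem 2). This holds for every finite decision problem with bounded payoffs that are Lipschitz in the output, and for every anonymous, weakly inequality-averse welfare criterion. The constant depends neither on the input space nor on the criterion.

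The same tools give the price of explanation in approval decisions. A Utilitarian whose payoff is not affine has regret $n^{-1/2}$ up to a logarithm, and needs randomization for her regret to vanish (Theorem 3). Protecting the worst-off share $\alpha$ to a small fixed accuracy takes on the order of $1/\alpha$ questions (Theorem 4). For an anonymous ambiguity-averse DM, regret vanishes exactly when her priors put uniformly small weight on small sets of inputs (Theorem 5).

**Related Literature** The setting and the linearity requirement come from Yang, Yoder and Zentefis (2024). Their later paper (2026) finds that explanations affine in outcomes are not robustly useful under sufficient ambiguity aversion, whereas certificates reporting lower bounds are. Blattner, Nelson and Spiess (2021) design explainers for regulating a misaligned agent. The present paper compares one explainer with all randomized, interactive linear ones, in the spirit of Blackwell (1953) and Le Cam (1964).

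Information-based complexity compares function values with general linear information. Wasilkowski and Woźniakowski (2007) and Krieg (2019) do so for $L^2$ approximation in Hilbert spaces. Here the model cannot be approximated at all, and the comparison covers a family of nonlinear decision problems at once.

The closest technical work bounds the information in linear measurements. Zamir and Feder (1993) compare fixed linear images of independent variables with Gaussian ones. Arias-Castro (2012) and Arias-Castro, Candès and Davenport (2013) treat adaptive detection and recovery in Gaussian noise, and I use their chain-rule calculation in one step. Lee and Wadhwa (2026) bound the Fisher information of adaptive measurements about the scale of a Gaussian vector, using the fact that its posterior stays Gaussian. Propositions 1 and 2 below compare two discrete mixtures, whose posteriors have no such form, and Proposition 1 allows bounded noise. To my knowledge, these bounds and the simulation theorem are new.

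**Outline** Section 2 sets up the problem. Section 3 compares examples with interviews, and Section 4 derives the price of explanation. Section 5 discusses the assumptions, and Section 6 concludes. Proofs follow the references.

## 2 Setting

**Inputs, Outputs, and Models** Inputs $x\in X$ follow a known atomless distribution $\mu$. Outputs lie in $Y=[0,1]^M$, with the sup norm. The set $F$ of possible true models consists of all measurable $f:X\to Y$.

**Interviews** A *question* is any linear functional on the bounded measurable functions from $X$ to $\mathbb R^M$.

**Definition 1.** An *interview* of length $n\ge1$ draws a random seed, independently of the model, and asks $n$ questions in turn. For every seed and every sequence of earlier answers it specifies the next question, whose value at any fixed function depends measurably on them. It ends with a *choice* from a finite set $A$, measurable in the seed and the answers.

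An $n$-dimensional explainer of Yang, Yoder and Zentefis (2024) is an interview with fixed questions. Least squares coefficients, Shapley attributions (Lundberg and Lee 2017), and coefficients of local regressions on randomly drawn points (Ribeiro, Singh and Guestrin 2016) are all answers to questions.

**Examples** Partition $X$ into *groups* $X_1,\dots,X_k$ of positive measure, with conditional distributions $\mu_1,\dots,\mu_k$. An *$m$-sample* lists $(x,f(x))$ for $m$ independent draws from each $\mu_j$. It can itself be obtained by asking $kMm$ questions.

**Payoffs and Welfare** The DM chooses $a\in A$. Her payoff $u:X\times Y\times A\to[0,1]$ is measurable in $x$ and 1-Lipschitz in $y$. For a distribution function $G$ on $[0,1]$, the mean of the worst-off share $\alpha\in(0,1]$ is

$$T_\alpha(G)=\int_0^1\big(1-G(t)/\alpha\big)_+\,dt,$$

and $T_0(G)$ is the bottom of the support. A *welfare criterion* has the form

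$$W(G)=\inf_{\beta\in\mathcal B}\Big\{\int T_\alpha(G)\,\beta(d\alpha)+\operatorname{pen}(\beta)\Big\},\tag{1}$$

where $\mathcal B$ is a nonempty set of probability measures on $[0,1]$ and $\operatorname{pen}:\mathcal B\to[0,\infty)$. This is the standard representation of criteria that are anonymous, monotone, concave, and translation equivariant (Kusuoka 2001; Jouini, Schachermayer and Touzi 2006). The value $V(f,a)$ is $W$ applied to the distribution of $u(x,f(x),a)$.

**Example 1** (Inequality Aversion). The Utilitarian criterion is $T_1$. The Rawlsian criterion is $T_0$, which ignores null sets of inputs. Mixtures of the $T_\alpha$ give the generalized Gini criteria.

**Example 2** (Ambiguity Aversion). Consider a maxmin DM (Gilboa and Schmeidler 1989) whose priors have densities with respect to $\mu$, and whose set of densities is closed under rearrangement. Her criterion is (1) with $\operatorname{pen}=0$. The densities bounded by $1/\alpha$ give $T_\alpha$.

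**Regret** The regret of action $a$ at $f$ is $\max_{a'}V(f,a')-V(f,a)\in[0,1]$. A procedure's *worst-case regret* is the supremum over $f\in F$ of its expected regret. Thus the worst-case model is selected before the seed is drawn. This differs from the criterion of Yang, Yoder and Zentefis (2024), who take the worst model consistent with a realized explanation. The timing here is what gives randomization its value.

## 3 Examples Versus Questions

An interview can inspect a particular input, which a random sample will miss. The comparison must therefore disregard the identities of inputs within a group.

**Definition 2.** A model $g\in F$ is an *$(\varepsilon,\eta)$-replica* of $f$ if, for each group $j$, there is a random pair $(x,x')$ such that $x$ has a density in $[1-\eta,1+\eta]$ with respect to $\mu_j$, $x'$ has distribution $\mu_j$, and $\|f(x)-g(x')\|_\infty\le\varepsilon$ almost surely.

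**Definition 3.** A randomized rule that chooses from $A$ after seeing an $m$-sample *$(\varepsilon,\eta,\delta)$-simulates* an interview if the following holds. For every $f\in F$ there is a random $(\varepsilon,\eta)$-replica $g$ of $f$, independent of the seed, such that the rule's choice under $f$ and the interview's choice under $g$ are within $\delta$ in total variation.

**Theorem 1** (Examples Simulate Interviews). *Let $\varepsilon,\eta,\delta\in(0,1)$. There are constants $C_1=C_1(k,M,\varepsilon,\eta,\delta)$ and $C_2=C_2(k,M,\varepsilon,\delta)$ such that, for any $k$ groups and any interview of length $n$:*

*(i) If $m\ge C_1n$, some rule based on an $m$-sample $(\varepsilon,\eta,\delta)$-simulates the interview.*

*(ii) If $m\ge C_2\,n\log^2(2n)$, a single rule based on an $m$-sample $(\varepsilon,\eta',\delta)$-simulates it for every $\eta'\in(0,1)$.*

The rule divides each group into many cells. It fills them independently with rounded outputs from the sample, adds a little noise, and interviews the result.

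The difficulty is that the sample has the wrong output distribution. The error affects a positive fraction of the cells, and every question can aggregate all of them. One question, the mean, does expose the error, but a small shift of the replica's outputs corrects the mean. The two propositions below show that, after this correction, aggregation gives the interview no advantage that grows with the number of cells.

Fix $z^\circ\in\mathbb R^d$ and orthogonal vectors $v_1,\dots,v_N$ of Euclidean length at most $D$, where $D\ge1$. Let $B_1,\dots,B_N$ be independent Bernoulli$(\theta)$ variables, and put

$$z_\theta(B)=z^\circ+\sum_{i=1}^N(B_i-\theta)v_i.$$

In the *two-type experiment*, an interview asks $n<d$ linear questions about $z_\theta(B)+\xi$. The noise $\xi$ is drawn once, independently of $B$. Changing $\theta$ changes the shares of the two types and leaves the mean fixed. Let $\lambda_\theta$ be the distribution of the seed and the answers.

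**Proposition 1.** *If the coordinates of $\xi$ are independent with density proportional to $\cos^{12}$ on $(-\pi/2,\pi/2)$, then*

$$\mathrm{TV}(\lambda_\theta,\lambda_{\theta'})\le72D^2n\,|\theta-\theta'|.$$

**Proposition 2.** *If $\xi$ is standard Gaussian, the Fisher information of $\lambda_\theta$ at $\theta\in(0,1)$ is at most $4D^4n/[\theta(1-\theta)]$. Hence, for $0\le\theta\le\theta'\le1$,*

$$\mathrm{TV}(\lambda_\theta,\lambda_{\theta'})\le D^2\sqrt n\int_\theta^{\theta'}\frac{dt}{\sqrt{t(1-t)}}.$$

Neither bound depends on $N$ or $d$. One observed type carries Fisher information $1/[\theta(1-\theta)]$, so Proposition 2 says that a question is worth at most $4D^4$ examples.

Criteria of the form (1) barely distinguish a model from its replicas. This turns the simulation into a statement about decisions.

**Theorem 2** (Optimality of Examples). *For every $\varepsilon\in(0,1)$ there is a constant $C=C(\varepsilon,|A|,M)$ with the following property. For each payoff $u$ as in Section 2, there is a partition into groups such that, for every interview of length $n$, some rule using a sample of at most $Cn$ examples in total satisfies*

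$$\text{worst-case regret of the rule}\ \le\ \text{worst-case regret of the interview}+\varepsilon$$

*simultaneously for all welfare criteria (1). If $u$ does not depend on $x$, one group suffices.*

The force of Theorem 2 is its uniformity. As the criterion approaches the Rawlsian one, the number of questions needed grows without bound. Even so, no choice of regressors, local approximations, or follow-up questions saves more than a fixed factor over stratified sampling, given the tolerance $\varepsilon$.

## 4 From the Utilitarian to the Rawlsian Regime

Consider an *approval problem* with $M=1$. Approving the model gives payoff $\bar u(y)$, where $\bar u:[0,1]\to[0,1]$ is 1-Lipschitz. Rejecting it gives a known constant $u_0\in[0,1]$. Let $R_n(u_0)$ be the infimum of worst-case regret over interviews of length $n$, and let $R_n=\sup_{u_0}R_n(u_0)$. Each displayed upper bound in this section is met by $n$ random examples.

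**Theorem 3** (Utilitarian Regime). *Let $W=T_1$. If $\bar u$ is affine, then $R_1=0$. Otherwise there is $c>0$, depending only on $\bar u$, such that for all $n$,*

$$\frac{c}{\sqrt n\,\log(2n)}\le R_n\le\frac1{2\sqrt n}.$$

*In the nonaffine case there is also a $u_0$ at which every interview whose questions do not depend on the seed has worst-case regret at least $c$, whatever its length.*

Least squares is therefore ideal for an affine payoff. With any curvature, no fixed regression drives worst-case regret to zero, however many regressors it has.[^1]

**Theorem 4** (The Price of Protecting the Worst Off). *Let $\bar u(y)=y$ and $W=T_\alpha$, with $0<\alpha\le1/2$. There is an absolute constant $c>0$ such that for all $n$,*

$$c\,\min\Big\{1,\ \max\Big\{\frac1{\alpha n},\ \frac1{\sqrt{\alpha n}\,\log(2n)}\Big\}\Big\}\le R_n\le\frac2{\sqrt{\alpha n}}.$$

Reaching any fixed positive regret below $c$ thus takes on the order of $1/\alpha$ questions. A regulator of self-driving cars who cares about the worst millionth of road conditions needs on the order of a million numbers, whether they are test drives or regression coefficients.

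For a criterion (1) with $\operatorname{pen}=0$ and for $\theta>0$, define

$$\Omega(\theta)=\sup_{\beta\in\mathcal B}\int\min\{1,\theta/\alpha\}\,\beta(d\alpha),$$

where the integrand is 1 at $\alpha=0$. In Example 2, this is the greatest weight that the DM's priors can place on a share $\theta$ of the inputs.

**Theorem 5** (Ambiguity Aversion). *Let $\bar u(y)=y$, and let $W$ be as in (1) with $\operatorname{pen}=0$. For each $\varepsilon\in(0,1)$ there are $c,C>0$, depending only on $\varepsilon$, such that for all $n$,*

$$\tfrac14\Omega(c/n)-\varepsilon\le R_n\le\Omega(C/n)+\varepsilon.$$

*Hence $R_n\to0$ if and only if $\Omega(\theta)\to0$ as $\theta\to0$. For $W=T_0$, $R_n(u_0)=u_0(1-u_0)$ for every $n$, a regret that is attainable with no explanation.*

Rawlsian futility survives both randomization and follow-up questions. For other anonymous sets of priors, what matters is how concentrated the priors can be. An infinite-dimensional set of priors is no obstacle in itself.

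[^1]: Theorem 1 of the February 2024 version of Yang, Yoder and Zentefis asserts that least squares is almost perfect for every Lipschitz payoff. That statement needs further assumptions. With $u=-|y|$ and $F=L^2(\mu)$, the models consistent with an explanation form an unbounded affine space, so the worst-case payoff is $-\infty$. I do not use that theorem.

## 5 Discussion

### 5.1 The Roles of Anonymity and Linearity

Some symmetry across inputs is necessary. Let a model encode two vectors $f_1,f_2\in\{-1,1\}^N$, let $U$ be the orthogonal Walsh–Hadamard matrix, and suppose the DM must estimate $f_1\cdot Uf_2/N$ to a small fixed accuracy. For a random sign vector $s$, the statistic $(s\cdot f_1)(s\cdot Uf_2)/N$ is unbiased with bounded variance, as in Alon, Matias and Szegedy (1999). A constant number of questions therefore suffices. By Aaronson and Ambainis (2018), at least on the order of $\sqrt N/\log N$ examples are needed.

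Linearity is also essential. A histogram of outputs, or a certificate of the minimum output, serves a Rawlsian DM immediately. Theorem 2 says that a large improvement over sampling requires such a nonlinear report, or prior restrictions on the model.

### 5.2 Limitations

I have not determined whether the logarithms in Theorems 1(ii), 3 and 4 are necessary. They arise only from truncating Gaussian noise to keep outputs bounded. The constants are large: those in Theorem 1 are polynomial in $k$, $1/\delta$, $1/\eta$ and $\lceil1/\varepsilon\rceil^M$, and the number of groups in Theorem 2 can be exponential in $|A|\lceil7/\varepsilon\rceil^M$. The results concern information, and I make no claim about the cost of computing the simulating rule.

## 6 Conclusion

For the anonymous decision makers studied here, random examples do nearly everything that linear explanations of comparable length can do. The contrast between the Utilitarian and Rawlsian regimes becomes a price, inversely proportional to the share of the population that the DM wants to protect. The guarantees require the examples to be drawn after the model is fixed. What remains of them when an interested party selects the examples is a question for future work.

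## Proofs

**Normal Form** It suffices to prove Propositions 1 and 2 and Lemma 1 for a fixed seed, and then average over seeds. A question about a vector in $\mathbb R^d$ is an inner product with some $q_t\in\mathbb R^d$. Apply Gram–Schmidt along each history, replacing a redundant question by the first coordinate vector outside the span of the earlier ones. The original answers can be recovered from the new ones, so we may assume that $q_1,\dots,q_n$ are orthonormal along every history.

For answers $r\in\mathbb R^n$, let $Q(r)$ have rows $q_t(r_1,\dots,r_{t-1})$. Then $P(r)=Q^\top Q$ is an orthogonal projection of rank $n$. The vectors that produce $r$ form the affine space $L(r)=\{\zeta:Q(r)\zeta=r\}$. Applying Fubini's theorem once per question gives, for integrable $h$,

$$\int_{\mathbb R^d}h=\int_{\mathbb R^n}\Big(\int_{L(r)}h\Big)\,dr.\tag{2}$$

The same holds for the first $t$ questions. In particular, if $\xi$ has density $\nu$, the answers about $z+\xi$ have density

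$$\ell(r\mid z)=\int_{L(r)}\nu(\zeta-z)\,d\zeta.$$

**Proof of Proposition 1** The density $\nu$ is $C^2$ and compactly supported. Where it is positive, put $\rho=\nabla\log\nu$ and $H=-\nabla^2\log\nu$. Then $\rho_l=-12\tan\xi_l$, and $H$ is diagonal with

$$H_{ll}=12\sec^2\xi_l=12+\rho_l^2/12.\tag{3}$$

Fix $z$. Expectations below are over $\xi$, with $P$ evaluated at the answers about $z+\xi$. Let $\tau=\mathbb E\operatorname{tr}(PH)$, which is finite.

**Claim P1.1:** $\mathbb E|P\rho|^2=\tau\le24n$.

If $e$ is parallel to an affine space, then $\partial_e^2\nu=\nu\,[(e\cdot\rho)^2-e^\top He]$ integrates to zero over that space. By (2),

$$\mathbb E(e\cdot\rho)^2=\mathbb E\,e^\top He$$

whenever $e$ is a bounded function of the first $t$ answers and is orthogonal to the first $t$ questions. Taking $e=q_{t+1}$ and summing over $t<n$ gives $\mathbb E|P\rho|^2=\tau$.

Next take $t=n$, and let $e$ be $\sqrt{P_{ll}}$ times the $l$th column of $I-P$. Since $\sum_lP_{lj}^2=P_{jj}$, summing over $l$ gives

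$$\mathbb E\sum_lP_{ll}\big((I-P)\rho\big)_l^2=\mathbb E\sum_jH_{jj}\sum_lP_{ll}(I-P)_{lj}^2\le\mathbb E\sum_jH_{jj}\Big(P_{jj}+\sum_{l\ne j}P_{lj}^2\Big)\le2\tau.$$

Writing $\rho=P\rho+(I-P)\rho$, we obtain $\mathbb E\sum_lP_{ll}\rho_l^2\le2\tau+4\tau$. By (3), $\tau\le12n+\tau/2$, which proves the claim.

Define the remainder $\mathcal R_{z,v}(r)=\ell(r\mid z+v)-\ell(r\mid z)-v\cdot\nabla_z\ell(r\mid z)$.

**Claim P1.2:** *For orthogonal $v_i$ of length at most $D$, $\sum_i\|\mathcal R_{z,v_i}\|_1\le144D^2n$.*

Where $\nu(\xi)>0$, every $w\in\mathbb R^d$ satisfies

$$\frac{\nu(\xi-w)}{\nu(\xi)}-1+w\cdot\rho\ \ge\ -2w^\top Hw-(w\cdot\rho)^2.\tag{4}$$

To see this, suppose first that $w^\top Hw\le3$. Then $|w_l|\le\frac12\cos\xi_l$ for all $l$, so each cosine stays above half its initial value on the segment from $\xi$ to $\xi-w$. There $-\nabla^2\log\nu\preceq4H$. The logarithm of the ratio in (4) is therefore at least $-w\cdot\rho-2w^\top Hw$, and (4) follows from $e^t\ge1+t$. If instead $w^\top Hw>3$, the left side of (4) is at least $-1-|w\cdot\rho|\ge-\frac54-(w\cdot\rho)^2$, which also suffices.

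The space $L(r)$ is invariant under translation by multiples of $(I-P(r))v$. Hence, with $w=P(r)v$,

$$\mathcal R_{z,v}(r)=\int_{L(r)-z}\big[\nu(\xi-w)-\nu(\xi)+w\cdot\nabla\nu(\xi)\big]\,d\xi.$$

The integrand is nonnegative where $\nu(\xi)=0$. Also $\int\mathcal R_{z,v}=0$ by (2), so $\|\mathcal R_{z,v}\|_1$ is twice the integral of the negative part. By (4),

$$\|\mathcal R_{z,v}\|_1\le2\,\mathbb E\big[2(Pv)^\top H(Pv)+(Pv\cdot\rho)^2\big].$$

Since $\sum_iv_iv_i^\top\preceq D^2I$, the sum over $i$ is at most $2D^2(2\tau+\tau)\le144D^2n$. This proves the claim.

Finally, differentiate $\lambda_\theta(r)=\mathbb E_B\,\ell(r\mid z_\theta(B))$. Bit $i$ contributes the expected difference between the likelihoods at $B_i=1$ and $B_i=0$, minus $\mathbb E_B\,v_i\cdot\nabla_z\ell$. With $s_i=1-2B_i$, this reads

$$\partial_\theta\lambda_\theta=\mathbb E_B\sum_is_i\,\mathcal R_{z_\theta(B),\,s_iv_i}.$$

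Claim P1.2 gives $\|\partial_\theta\lambda_\theta\|_1\le144D^2n$. Integrate in $\theta$ and divide by two. ■

**Proof of Proposition 2** The plan is to subtract from the complete-data score a term whose conditional mean given the answers is zero. A similar device bounds quantum Fisher information in Fujiwara and Imai (2008). The two-bit computation resembles the discrete Bochner identity of Boudou et al. (2006).

Put $\omega=\theta(1-\theta)$ and $J_{ij}=v_i^\top P(r)v_j$. The matrix $J$ is positive semidefinite, with rank at most $n$ and norm at most $D^2$. Thus

$$\operatorname{tr}J\le D^2n,\qquad\sum_{i,j}J_{ij}^2\le D^4n.\tag{5}$$

Given $B$, the answers have density $\psi^2$, where

$$\psi=(2\pi)^{-n/4}\exp(-|\Xi|^2/4),\qquad\Xi=r-Q(r)z_\theta(B).$$

The score of the pair $(B,r)$ is

$$S=\sum_i\frac{B_i-\theta}{\omega}-\Xi\cdot Q\sum_iv_i.$$

Since $Q$ is bounded, we may differentiate under the integral, and

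$$\mathbb ES^2=-\mathbb E\,\partial_\theta S=\frac N\omega+\mathbb E\sum_{i,j}J_{ij}.$$

The Fisher information of the answers is $\mathcal I=\mathbb E\big(\mathbb E[S\mid r]\big)^2$. It is at most $\mathbb E(S-Z)^2$ for any $Z$ with $\mathbb E[Z\mid r]=0$.

For a given $i$, let $\psi_0$ and $\psi_1$ be the values of $\psi$ when $B_i$ is set to 0 and 1, with $r$ and $B_{-i}$ fixed. Define

$$m_i=(1-\theta)\psi_0^2+\theta\psi_1^2,\qquad c_i=\frac{\psi_0\psi_1}{m_i},\qquad b_i=1-c_i,\qquad Z_i=\frac{B_i-\theta}{\omega}\cdot\frac{\psi_0\psi_1}{\psi^2}.$$

Given $(r,B_{-i})$, the probability that $B_i=1$ is $\theta\psi_1^2/m_i$. So for any function $h$ of $(B,r)$,

$$\mathbb E[Z_ih\mid r,B_{-i}]=c_i\,\big(h|_{B_i=1}-h|_{B_i=0}\big).$$

Taking $h=1$, $h=S$ and $h=Z_i$ gives

$$\mathbb E[Z_i\mid r]=0,\qquad\mathbb E\,Z_iS=\mathbb E\,c_i\Big(\frac1\omega+\sum_jJ_{ij}\Big),\qquad\mathbb EZ_i^2=\frac1\omega.$$

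For $i\ne j$, write $\psi_{st}$ for the value of $\psi$ at $(B_i,B_j)=(s,t)$. Let $m_{ij}$ be the average of $\psi_{st}^2$ under independent Bernoulli$(\theta)$ weights. Summing over the four cases,

$$\kappa_{ij}:=\mathbb E[Z_iZ_j\mid r,B_{-ij}]=\frac{2(\psi_{10}\psi_{01}-\psi_{00}\psi_{11})}{m_{ij}}.$$

Expanding $\mathbb E(S-\sum_iZ_i)^2$ now yields

$$\mathcal I\le\frac2\omega\sum_i\mathbb Eb_i+\mathbb E\Big[\sum_{i,j}J_{ij}-2\sum_{i,j}c_iJ_{ij}+\sum_{i\ne j}\kappa_{ij}\Big].\tag{6}$$

**Claim P2.1:** *Both $2\sum_i\mathbb Eb_i$ and $\sum_i\mathbb Eb_i^2$ are at most $D^2n/2$.*

Let $h_i=\mathbb E_{B_{-i}}\int(\psi_0-\psi_1)^2dr$. The functions $\psi_0^2$ and $\psi_1^2$ are densities, and $m_i$ is the density of $r$ given $B_{-i}$. Hence $2\mathbb Eb_i=h_i$. Moreover,

$$m_i-\psi_0\psi_1=(\psi_0-\psi_1)\big((1-\theta)\psi_0-\theta\psi_1\big).$$

The square of the last factor is at most $m_i$ by Jensen's inequality, so $\mathbb Eb_i^2\le h_i$.

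Given $B$ and the earlier answers, $r_t$ is normal with mean $q_t\cdot z_\theta(B)$ and variance 1. By the chain rule, for $s\in\{0,1\}$,

$$\int(\psi_0-\psi_1)^2dr\le\mathrm{KL}\big(\psi_s^2\,\|\,\psi_{1-s}^2\big)=\tfrac12\,\mathbb E[J_{ii}\mid B_i=s,B_{-i}].$$

Averaging gives $h_i\le\frac12\mathbb EJ_{ii}$, and (5) proves the claim.

**Claim P2.2:** *For $i\ne j$ and every $(B,r)$, $|\kappa_{ij}-J_{ij}c_ic_j|\le3J_{ij}^2/\omega$.*

Write $\chi=J_{ij}$. The inequality of arithmetic and geometric means gives $c_ic_j\le1/(4\omega)$ and $m_{ij}\ge2\omega(\psi_{10}\psi_{01}+\psi_{00}\psi_{11})$. Thus $|\kappa_{ij}|\le1/\omega$, which settles the case $|\chi|\ge1$.

Suppose $|\chi|<1$. The Gaussian form of $\psi$ gives $\psi_{st}=\phi_s\phi'_t\,e^{-st\chi/2}$ for some positive $\phi_s,\phi'_t$. Let $c_i^\circ$, $c_j^\circ$ and $m_{ij}^\circ$ be computed from the product array $\phi_s\phi'_t$. Then

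$$\kappa_{ij}=2(1-e^{-\chi/2})\,c_i^\circ c_j^\circ\,\frac{m_{ij}^\circ}{m_{ij}}.$$

This is zero if $\chi=0$. Otherwise, each of $2(1-e^{-\chi/2})/\chi$, $c_i^\circ/c_i$ and $c_j^\circ/c_j$ lies in $[e^{-|\chi|/2},e^{|\chi|/2}]$, and $m_{ij}^\circ/m_{ij}$ lies in $[e^{-|\chi|},e^{|\chi|}]$. Hence

$$|\kappa_{ij}-\chi c_ic_j|\le|\chi|\,c_ic_j\,(e^{5|\chi|/2}-1)\le12\chi^2c_ic_j,$$

which proves the claim.

In (6), replace each $\kappa_{ij}$ by $J_{ij}c_ic_j$ and add the nonnegative terms $J_{ii}c_i^2$. The bracket becomes $b^\top Jb\le D^2|b|^2$. By the two claims, (5), and $\omega\le1/4$,

$$\mathcal I\le\frac{D^2n}{2\omega}+\frac{D^4n}2+\frac{3D^4n}{\omega}\le\frac{4D^4n}{\omega}.$$

The total variation bound follows from $\|\partial_\theta\lambda_\theta\|_1\le\sqrt{\mathcal I}$, and extends to the endpoints by continuity. ■

**Lemma 1** (Truncation). *Let $b\ge2$ and $z\in\mathbb R^d$. Let $\xi$ be standard Gaussian, and let $\xi'$ be $\xi$ conditioned on $[-b,b]^d$. For any interview of length $n<d$, the seed and answers about $z+\xi$ and about $z+\xi'$ are within $2ne^{-b^2/4}$ in total variation.*

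*Proof.* I use the geometric Brascamp–Lieb inequality (Ball 1989). If unit vectors $e_l$ in a Euclidean space $E$ and numbers $c_l>0$ satisfy $\sum_lc_le_le_l^\top=I_E$, then for nonnegative integrable $\phi_l$,

$$\int_E\prod_l\phi_l(e_l\cdot\zeta)^{c_l}\,d\zeta\le\prod_l\Big(\int_{\mathbb R}\phi_l\Big)^{c_l}.$$

Let $\gamma$ be the standard normal density and $\Psi(t)=\int_{-t}^t\gamma$. At answers $r$, the ratio of the truncated likelihood to the untruncated one is $\Psi(b)^{-d}$ times the conditional Gaussian probability of the cube on $L(r)-z$.

Take $E=\ker P(r)$ and $c_l=1-P_{ll}$, and let $\sqrt{c_l}\,e_l$ be the $l$th column of $I-P$, omitting zero columns. The cube confines $e_l\cdot\zeta$ to an interval of length $2b/\sqrt{c_l}$, whose normal probability is at most $\Psi(b/\sqrt{c_l})$. Apply the inequality with $\phi_l$ equal to $\gamma$ restricted to that interval. The log likelihood ratio is then at most

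$$\sum_l\big[\varphi(c_l)-\varphi(1)\big],\qquad\text{where }\varphi(c)=c\log\Psi(b/\sqrt c)\text{ and }\varphi(0)=0.$$

With $t=b/\sqrt c\ge b$, the bound $1-\Psi(t)\le e^{-t^2/2}$ gives

$$|\varphi'(c)|=\Big|\log\Psi(t)-\frac{t\gamma(t)}{\Psi(t)}\Big|\le(2+t)e^{-t^2/2}\le2e^{-b^2/4}.$$

Since $\sum_l(1-c_l)=n$, the log likelihood ratio is everywhere at most $\Delta=2ne^{-b^2/4}$. Total variation is therefore at most $1-e^{-\Delta}\le\Delta$. ■

**Proof of Theorem 1 (Examples Simulate Interviews)** Let $s=1/\lceil1/\varepsilon\rceil$. Partition $Y$ into $K=s^{-M}$ cubes of side $s$, indexed by *labels* $l$, with centers $y_l$. Let $p_{jl}$ be the $\mu_j$-probability that $f(x)$ lies in cube $l$, and let $\hat p_{jl}$ be its sample frequency.

Divide each group into $N>n$ cells of equal measure. A *mosaic* with probabilities $(p'_{jl})$ and locations $(y'_{jl})$ is the following random step function. Each cell of group $j$ independently draws label $l$ with probability $p'_{jl}$. Its output is $y'_{jl}$ plus independent noise in each coordinate.

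- For part (i), the noise is $s/(2\pi)$ times that of Proposition 1. Put $D=2\pi\sqrt M/s$.
- For part (ii), the noise is $s/(4b)$ times a standard normal conditioned on $[-b,b]$, where $b^2=4\log(32n/\delta)$. Put $D=4b\sqrt M/s$.

In both cases the noise is at most $s/4$ in absolute value. *Rule $N$* runs the interview on a mosaic with probabilities $\hat p$ and locations at the centers, and adopts its choice.

*Step 1: Target probabilities.* Put $\chi=\sqrt{8kK/\delta}$. By Chebyshev's inequality, with probability at least $1-\delta/8$,

$$|\hat p_{jl}-p_{jl}|\le\chi\sqrt{p_{jl}/m}\quad\text{for all }j,l.\tag{7}$$

Fix a sample satisfying (7). Below, "large $m$" means above a threshold that depends only on the arguments of $C_1$ in part (i), or of $C_2$ in part (ii). In each group, select a label with the largest sample frequency and call it the *pivot*. For large $m$, its true probability is at least $1/(2K)$.

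For part (ii), put $p^*=p$. Then $\|p_j^*-\hat p_j\|_1\le\chi\sqrt{K/m}$.

For part (i), call a label *rare* in group $j$ if $p_{jl}<(8\chi/\eta)^2/m$. By (7), $|\hat p_{jl}-p_{jl}|$ is at most $8\chi^2/(\eta m)$ for rare labels and at most $\eta p_{jl}/8$ for the others. For large $m$, the pivot is not rare. Put $p^*_{jl}=p_{jl}$ for rare labels and $p^*_{jl}=\hat p_{jl}$ for the other non-pivot labels, and give the pivot the remaining mass. For large $m$,

$$\|p_j^*-\hat p_j\|_1\le\frac{16K\chi^2}{\eta m},\qquad|p^*_{jl}-p_{jl}|\le\frac\eta4\,p_{jl}\quad\text{for all }j,l.\tag{8}$$

In both parts, $\|p^*_j-\hat p_j\|_1\le s/(8K)$ for large $m$.

*Step 2: Moving one label at a time.* We pass from $\hat p$ to $p^*$ in at most $kK$ moves. A move changes the probability of one non-pivot label $l$ in one group $j$ from $\hat p_{jl}$ to $p^*_{jl}$. The pivot absorbs the difference, and its probability stays at least $1/(2K)$ throughout.

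Let $\bar p\ge1/(2K)$ be the combined probability of the two labels. Put $\theta=\hat p_{jl}/\bar p$ and $\theta'=p^*_{jl}/\bar p$, so that $1-\theta$ and $1-\theta'$ are at least $1/(2K)$. Let $v$ be the current location of $l$ minus that of the pivot. As part of the move, shift both locations by $-(\theta'-\theta)v$.

While the locations lie in $Y$, we have $\|v\|_\infty\le1$. By induction, the total shift of any location is at most $2K\|p_j^*-\hat p_j\|_1\le s/4$, so they do stay in $Y$.

Condition on which cells of group $j$ carry one of the two labels, and on the labels of all other cells. These variables have the same distribution before and after the move. Given them, and after dividing by the noise scale, the noiseless mosaics before and after are $z_\theta(B)$ and $z_{\theta'}(B)$ for a common $z^\circ$. Each $v_i$ is a rescaled copy of $v$ supported on one cell, and has length at most $D$.

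*Step 3: The cost of the moves.* For part (i), Proposition 1 and (8) bound the total variation between the interview's outcomes on the first and last mosaics by

$$72D^2n\cdot2K\sum_j\|p_j^*-\hat p_j\|_1\le\frac{2304\,kK^2D^2\chi^2}{\eta}\cdot\frac nm.$$

For part (ii), use Lemma 1 to replace the noise by untruncated Gaussian noise at the two ends of the chain. This costs at most $\delta/8$ in total. By Proposition 2 and (7), each move then costs at most

$$2\sqrt{2K}\,D^2\sqrt n\,\big|\sqrt\theta-\sqrt{\theta'}\big|\le4KD^2\sqrt n\,\big|\sqrt{\hat p_{jl}}-\sqrt{p_{jl}}\big|\le4KD^2\chi\sqrt{n/m}.$$

Here $D^2=64Ms^{-2}\log(32n/\delta)$. For suitable $C_1$ and $C_2$, the total cost in either part is at most $\delta/4$.

*Step 4: The replica.* In the last mosaic, each output lies in the closed cube of its label. Suppose that the realized share of every label $l$ in every group $j$ lies in $[(1-\eta)p_{jl},(1+\eta)p_{jl}]$. Then the mosaic is an $(\varepsilon,\eta)$-replica of $f$. Indeed, draw $x'$ from $\mu_j$, and then draw $x$ from $\mu_j$ conditioned on $f(x)$ lying in the cube that labels the cell of $x'$.

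By (8) and the law of large numbers, the condition on shares holds with probability tending to one as $N\to\infty$. Labels with $p_{jl}=0$ never occur. In part (ii), $p^*=p$, so the same is true with any $\eta'\in(0,1)$ in place of $\eta$.

Define $g_N$ by drawing a sample and then the last mosaic, and setting $g_N=f$ if (7) or the condition on shares fails. Then $g_N$ is always a replica and is independent of the seed. Rule $N$'s choice under $f$ and the interview's choice under $g_N$ are within $3\delta/8+o(1)$ in total variation.

*Step 5: One rule for all models.* Rule $N$ maps the finitely many values of $\hat p$ to distributions on the finite set $A$, and does not otherwise depend on $f$. Along a subsequence, these maps converge to a rule. For each $f$, and each $\eta'$ in part (ii), a sufficiently late $g_N$ in the subsequence shows that this rule simulates the interview. ■

**Lemma 2** (Continuity of Welfare). *Let $h,h':X\to[0,1]$ be measurable and $\eta<1$. Suppose that $x$ has a density in $[1-\eta,1+\eta]$ with respect to $\mu$, that $x'\sim\mu$, and that $|h(x)-h'(x')|\le\varepsilon$ almost surely. Then the values of any criterion (1) at the $\mu$-distributions of $h$ and $h'$ differ by at most $\varepsilon+\eta$.*

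*Proof.* Reweighting multiplies each $G(t)$ by a factor in $[1-\eta,1+\eta]$. This changes $\min\{1,G(t)/\alpha\}$ by at most $\eta$ and leaves $T_0$ unchanged. Moving payoffs by at most $\varepsilon$ changes each $T_\alpha$ by at most $\varepsilon$. These uniform bounds pass through the integral and the infimum in (1). ■

**Proof of Theorem 2 (Optimality of Examples)** Put $\varepsilon'=\varepsilon/7$. The functions $Y\times A\to[0,1]$ that are 1-Lipschitz in $y$ form a compact set in the sup norm. Choose a finite $\varepsilon'/2$-net, whose size depends only on $(\varepsilon,|A|,M)$. Group inputs by the first element of the net within $\varepsilon'/2$ of $u(x,\cdot,\cdot)$, and merge any null groups into a non-null one. Outside a null set, inputs in the same group have payoff functions within $\varepsilon'$ of each other. If $u$ does not depend on $x$, there is one group.

Take the rule of Theorem 1(i) with all three tolerances equal to $\varepsilon'$. If $g$ is a replica of $f$, mixing the couplings of Definition 2 with weights $\mu(X_j)$ gives

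$$|u(x,f(x),a)-u(x',g(x'),a)|\le2\varepsilon'\quad\text{almost surely.}$$

By Lemma 2, $|V(f,a)-V(g,a)|\le3\varepsilon'$ for every $a$ and every criterion. So each action's regrets at $f$ and at $g$ differ by at most $6\varepsilon'$. Since regret lies in $[0,1]$, the rule's expected regret at $f$ exceeds the interview's expected regret at the random replica by at most $7\varepsilon'=\varepsilon$. ■

**Two Bounds for Approval Problems** Suppose that the seed and answers under two random models are within $\delta$ in total variation. Suppose also that approval is worth at least $V_+$ under the first and at most $V_-<V_+$ under the second. For $u_0\in(V_-,V_+)$, the two error probabilities sum to at least $1-\delta$. Worst-case regret is therefore at least

$$(1-\delta)\,\frac{(V_+-u_0)(u_0-V_-)}{V_+-V_-}.\tag{9}$$

At the midpoint, this equals $(1-\delta)(V_+-V_-)/4$. Below, the random models are step functions on $N$ cells of equal measure. By passing to the limit, (9) remains valid if the bounds on values hold up to an error that vanishes in probability as $N\to\infty$.

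For upper bounds, let $\hat G$ be the empirical distribution of the approval payoff in $n$ examples, and approve when $W(\hat G)\ge u_0$. Regret is at most $|W(\hat G)-W(G)|$. Since $|\min\{s,1\}-\min\{s',1\}|\le2|\sqrt s-\sqrt{s'}|$,

$$|T_\alpha(\hat G)-T_\alpha(G)|\le\frac{2Z}{\sqrt\alpha},\qquad Z=\int_0^1\Big|\sqrt{\hat G(t)}-\sqrt{G(t)}\Big|\,dt.\tag{10}$$

Where $G(t)>0$, the integrand is at most $|\hat G(t)-G(t)|/\sqrt{G(t)}$, and elsewhere it vanishes almost surely. Hence $\mathbb EZ\le n^{-1/2}$.

**Proof of Theorem 3 (Utilitarian Regime)** If $\bar u$ is affine, ask for the mean output. In general, the sample mean of $\bar u(f(x))$ has standard deviation at most $1/(2\sqrt n)$, which gives the upper bound.

Suppose $\bar u$ is not affine. A continuous function that satisfies the midpoint identity locally on $(0,1)$ is affine. So there are $y^\circ$ and $s>0$ with $[y^\circ-s,y^\circ+s]\subset(0,1)$ and

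$$\Delta=\big|\bar u(y^\circ)-\tfrac12\bar u(y^\circ-s/2)-\tfrac12\bar u(y^\circ+s/2)\big|>0.$$

For $\theta\in[0,1/2]$, give cell $i$ the output $y^\circ+(B_i-\theta)s+\sigma\xi_i'/b$. Here $\xi'$ is as in Lemma 1, $b^2=4\log(16n)$, and $\sigma\in(0,\Delta/4]$ is a constant small enough to keep outputs in $Y$. As $N\to\infty$, the value of approval converges in probability to a number $V(\theta)$, and $|V(0)-V(1/2)|\ge\Delta/2$.

Put $D=b/\sigma$. Divide $[0,1/2]$ into $\lceil2\pi D^2\sqrt n\rceil$ intervals with equal increments of $\arcsin\sqrt\theta$. By Proposition 2 and Lemma 1, the distributions of the seed and answers at the ends of each interval are within $1/4+1/4$ in total variation. Across some interval, $V$ changes by at least $\Delta/(2\lceil2\pi D^2\sqrt n\rceil)$. The lower bound follows from (9).

Now suppose that the questions do not depend on the seed, and consider those asked about the constant model $y^\circ$. Take the step functions with values in $[y^\circ-s/2,y^\circ+s/2]$ that give the same answers and have mean $y^\circ$. They form a nonempty polytope, cut from a cube by $n+1$ equations. A vertex has at most $n+1$ values strictly inside the interval. As $N\to\infty$, its output distribution therefore converges to equal weights on the two endpoints. The interview cannot distinguish it from the constant model, so (9) gives regret at least $\Delta/4$, at a $u_0$ that does not depend on the interview. ■

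**Proof of Theorem 4 (The Price of Protecting the Worst Off)** The upper bound follows from (10). For the lower bound, let $0<\Delta\le\alpha/2$, and compare $\theta=\alpha/2$ with $\theta=\alpha/2+\Delta$. Give cell $i$ the output

$$\tfrac34-\tfrac12\big(B_i-\theta+\alpha/2\big)+\text{noise},$$

with independent, identically distributed noise bounded by $1/16$. All outputs lie in $Y$. By the Glivenko–Cantelli theorem, the value of approval converges to $T_\alpha$ of the distribution of one cell's output.

Raising $\theta$ has two effects. First, with the locations held at $1/4$ and $3/4$, it weakly raises the distribution function everywhere. On $(5/16,11/16)$, the rise is from $\alpha/2$ to $\alpha/2+\Delta\le\alpha$, so $T_\alpha$ falls by at least $3\Delta/(8\alpha)$. Second, it shifts all outputs up by $\Delta/2\le\Delta/(4\alpha)$. The two values thus differ by at least $\Delta/(8\alpha)$.

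It remains to choose $\Delta$ so that total variation is at most $1/2$. Let $c'$ be a small absolute constant. With the rescaled noise of Proposition 1, $D$ is an absolute constant, and $\Delta=\min\{\alpha/2,\,c'/n\}$ works.

With truncated Gaussian noise, take $b^2=4\log(16n)$ and $D=16b$. Since $\theta(1-\theta)\ge\alpha/4$ between the two parameters, Proposition 2 and Lemma 1 bound total variation by $2D^2\Delta\sqrt{n/\alpha}+1/4$. So $\Delta=\min\{\alpha/2,\,c'\sqrt{\alpha/n}/\log(2n)\}$ also works. Apply (9) to both choices. ■

**Proof of Theorem 5 (Ambiguity Aversion)** Put $C=4/\varepsilon^2$. Every $\beta\in\mathcal B$ gives $\{\alpha\le C/n\}$ mass at most $\Omega(C/n)$. Using (10) for larger $\alpha$,

$$|W(\hat G)-W(G)|\le\Omega(C/n)+2Z\sqrt{n/C}.$$

Taking expectations gives the upper bound.

For the lower bound, fix $\sigma\in(0,1/10)$, and give cell $i$ the output

$$1-2\sigma-(B_i-\theta)(1-4\sigma)+2\sigma\xi_i/\pi,$$

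with $\xi$ as in Proposition 1. Put $D=\pi/(2\sigma)$ and $c=\sigma/(72D^2)$, and compare $\theta=0$ with $\theta=c/n$. By Proposition 1, total variation is at most $\sigma$.

In both cases each output lies in $Y$ and is within $4\sigma$ of $1-B_i$. A model that equals 0 on a share $\theta>0$ of the inputs and 1 elsewhere has value $1-\Omega(\theta)$. By Lemma 2 and the law of large numbers, with probability tending to one, approval is worth at least $1-5\sigma$ in the first case and at most $1-\Omega(c/n)+5\sigma$ in the second. By (9),

$$R_n\ge\tfrac14(1-\sigma)\big(\Omega(c/n)-10\sigma\big)\ge\tfrac14\Omega(c/n)-3\sigma,$$

where the first inequality is trivial if $\Omega(c/n)\le10\sigma$. Take $\sigma=\varepsilon/10$. Since $\varepsilon$ is arbitrary and $\Omega$ is nondecreasing, the two bounds give the criterion for $R_n\to0$.

If $W=T_0$, then $\Omega\equiv1$. Letting $\sigma\to0$ in (9) at a fixed $u_0\in(0,1)$ gives $R_n(u_0)\ge u_0(1-u_0)$, and this is trivial for $u_0\in\{0,1\}$. Approving with probability $1-u_0$, without looking at any answer, attains that regret. ■
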